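# The Order of Structural Controllability of a Consensus Network with Multiple Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader-follower connected consensus network is controllable for almost all edge weights. This paper determines how exceptional the remaining weights are, for every fixed undirected topology with positive weights. The answer is a graph invariant $\kappa$: the least boundary size of a set of followers that can be signed so that each boundary node has neighbors of both signs. The uncontrollable weights have codimension exactly $\kappa$. Thus $\kappa\ge1$ is structural controllability and $\kappa=\infty$ is strong structural controllability. Suppose that $\kappa$ is finite and the weights are random, with a density bounded above and below on a sufficiently wide box of positive weights. Then the distance to uncontrollability is at most $\varepsilon$ with probability $\varepsilon^{\kappa+o(1)}$, and the worst-case steering input has finite expected $L^2$ norm if and only if $\kappa\ge2$. The tail exponent of the control energy is exactly $1/2$ when $\kappa=1$, and is bounded from both sides in general.

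## I. Introduction

Structural controllability, introduced by Lin [1], asks whether a system with a given pattern is controllable for almost all parameter values. Strong structural controllability [2] asks the same for all values. Controllability of agents that follow a consensus law under the command of leaders was first studied in [3], and its structural version in [4], [5]. The entries of a Laplacian depend on one another, so Lin's theorem does not apply directly. Kazemi, Zamani and Chen [6] handled this dependence with the linear parameterization of [7]. They proved that the network is structurally controllable exactly when it is leader-follower connected.

That criterion cannot distinguish one leader from many in a connected graph. It also says nothing about how close to uncontrollable the network is likely to be. Generic statements for symmetric networks [8] and for Laplacian spectra [9] have the same limitation. The question matters in practice. In simulations of directed networks with a minimal set of drivers, the control energy was found to have a power-law distribution with density exponent close to $3/2$ [10]. Rigorous probabilistic results such as [11] concern exact controllability of large random graphs.

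At the other extreme, strong structural controllability is studied through zero forcing [12], balancing sets [13], and signed zero forcing [14], [15]. The obstructions to zero forcing are called forts [16]. These tests concern whether an obstruction exists.

In this paper, we show that the *size of the boundary* of a signed obstruction measures the degree of controllability between the two extremes. We call the least such size the *order* $\kappa$. For a fixed undirected graph with positive weights we prove the following.

1. The uncontrollable weights have codimension exactly $\kappa$ (Theorem 1). As a consequence, any two controllable weightings can be joined through controllable ones if and only if $\kappa\ge2$.
2. For weights with a bounded density on a box of positive weights, the distance to uncontrollability has tail at most $\varepsilon^\kappa$, up to logarithms. This is sharp if the box is wide enough and the density is bounded below (Theorem 2).
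3. Under the latter assumptions, the worst-case steering input has finite expected norm if and only if $\kappa\ge2$. With one or two leaders the expected energy is infinite, unless the network is controllable for all positive weights (Theorem 3 and Corollary 2).

We determine the tail exponent of the energy exactly when $\kappa=1$, and when uncontrollable modes always have multiplicity one. In the other cases we obtain only upper and lower bounds. All constants depend on the graph.

The principle that codimension governs the probability of being near an ill-posed problem is classical [17]. It concerns distance within the parameter space. The distance to uncontrollability allows arbitrary perturbations of the system matrices, and a priori it may be far smaller. Our main step excludes any loss in the exponent, by counting approximate eigenvectors one scale at a time.

Section II collects terminology, and Section III formulates the problem. Section IV treats the uncontrollable weights and the distance to uncontrollability. Section V treats the control energy, and Section VI concludes.

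## II. Preliminaries

### A. Margin and Energy

For the system $\dot x=Ax+Bu$ with $n$ states, the *margin* is
$$d=\min_{s\in\mathbb C}\sigma_{\min}[A-sI,\;B].$$
By the Popov-Belevitch-Hautus test, $d>0$ exactly when the system is controllable. By [18], $d$ is the spectral-norm distance from $[A,B]$ to the uncontrollable complex pairs. If $A$ is real symmetric, an imaginary part of $s$ only increases the singular values, so $s$ may be taken real.

Fix a horizon $T>0$. The *energy* is
$$\mathcal E=1/\lambda_{\min}(W),\qquad W=\int_0^T e^{A\tau}BB^\top e^{A^\top\tau}\,d\tau .$$
Thus $\sqrt{\mathcal E}$ is the least $L^2$ norm of an input that reaches the hardest unit state from the origin in time $T$.

### B. Linear Parameterization

Let $G=(V,E)$ be a simple undirected graph with $N$ nodes and $m$ edges. It has $l\ge1$ leaders and a set $F$ of $n=N-l\ge1$ followers. For an edge $e=\{i,j\}$, let $c_e\in\mathbb R^V$ have entries $1$ and $-1$ at $i$ and $j$, in either order, and zeros elsewhere. The Laplacian is
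$$L(w)=\sum_{e\in E}w_ec_ec_e^\top,\qquad w\in\Omega=(0,\infty)^E .$$
We identify $\mathbb R^F$ with the vectors of $\mathbb R^V$ that vanish on the leaders.

### C. Graph Notation

The graph is *leader-follower connected* if every component contains a leader. The *boundary* $\partial S$ of $S\subseteq V$ is the set of nodes outside $S$ that have a neighbor in $S$.

**Definition 1.** A nonempty set $S\subseteq F$ is *balanced* if its nodes can be given signs $\pm$ so that every node of $\partial S$ has neighbors of both signs in $S$. The *order* of the network is
$$\kappa=\min\{|\partial S|: S\text{ is balanced}\},$$
with $\kappa=\infty$ if no set is balanced.

Balanced sets are signed versions of forts, and they obstruct the sign arguments used in [14], [15].

**Proposition 1.**

(a) $\kappa\ge1$ if and only if $G$ is leader-follower connected.

(b) Either $\kappa\le l$ or $\kappa=\infty$.

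(c) Whether $\kappa\le j$ can be decided in time $N^{O(j)}$, for $j\ge1$.

(d) If $G$ is connected and $l=1$, then $\kappa=\infty$ when $G$ is a path with the leader at one end, and $\kappa=1$ otherwise.

*Proof.* (a) A nonempty set of followers has empty boundary exactly when it is a union of leaderless components.

(b) Let $S$ be a largest balanced set, put $Z=V\setminus S$, and suppose that $|\partial S|>l$. Consider vectors $x$ supported on $Z\cap F$ that satisfy $(L(\mathbf 1)x)_i=0$ for all $i\in Z\setminus\partial S$. There are $|Z|-l$ unknowns and fewer equations, so a nonzero solution exists. Keep the signs on $S$ and use the signs of $x$ on its support. A boundary node of $S\cup\operatorname{supp}x$ either lies in $\partial S$ or satisfies one of the equations. In both cases it has neighbors of both signs. This contradicts the maximality of $S$.

(c) For $X\subseteq V$, let $S_X$ be the union of the leaderless components of $G-X$. A balanced set with boundary $X$ lies in $S_X$, and any extension of its signs balances $S_X$. It therefore suffices to enumerate the sets $X$ with $|X|\le j$ and $S_X\ne\emptyset$, together with a choice of one positive and one negative neighbor in $S_X$ for each node of $X$, and to check that the choices are consistent.

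(d) Walk from the leader for as long as the current node has exactly one unvisited neighbor. If the walk stops at a node with two or more, the unvisited nodes form a balanced set with a one-node boundary. Otherwise $G$ is a path starting at the leader. In that case, for any nonempty $S\subseteq F$, the node preceding the first node of $S$ has only one neighbor in $S$. ∎

In particular, a leader-follower connected network has $\kappa=1$ exactly when removing some node cuts at least two of its neighbors off from all leaders.

**Example 1.** Take a cycle with $N>2l$ nodes and $l$ pairwise nonadjacent leaders. Each boundary node of a balanced set has both of its neighbors in the set. Hence every node outside the set, and so every leader, is a boundary node. The set $F$ is balanced: change sign across each leader, and correct the parity inside an arc that has at least two followers. Thus $\kappa=l$, although the graph is only 2-connected.

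### D. Semialgebraic Terminology

We use three standard facts [19]. A semialgebraic set is a finite union of smooth submanifolds, and its dimension is the largest of their dimensions. A semialgebraic map with finite fibers preserves dimension. A semialgebraic set of dimension at least $j$ contains a smooth submanifold of dimension $j$.

## III. Problem Formulation

The followers obey $\dot x_i=-\sum_j w_{ij}(x_i-x_j)$, and the states of the leaders are the inputs. As in [6], this gives
$$\dot x=A(w)x+B(w)u,\qquad A=-L_{FF},\quad B=-L_{F,V\setminus F}.\tag{1}$$
From now on $G$ is leader-follower connected, so $L_{FF}$ is positive definite.

For real $\lambda$, define
$$H(w,\lambda):\mathbb R^F\to\mathbb R^V,\qquad x\mapsto L(w)x-\lambda x .$$
This map is the transpose of $-[A+\lambda I,\;B]$. Write $s_1(w,\lambda)\le\dots\le s_n(w,\lambda)$ for its singular values. Then $d(w)=\min_\lambda s_1(w,\lambda)$, and the uncontrollable weights are
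$$U=\{w\in\Omega:\ \ker H(w,\lambda)\neq0\text{ for some }\lambda\}.$$
The set $U$ is invariant under positive scaling. It is also the zero set in $\Omega$ of a polynomial, namely $\det(\mathcal K\mathcal K^\top)$, where $\mathcal K=[B,AB,\dots,A^{n-1}B]$.

**Definition 2.** A probability law for $w$ is *bounded* if it has a bounded density that vanishes outside a box $Q=[a,b]^E$ with $0<a<b$. It is *wide* if, in addition, the density is bounded below by a positive constant on $Q$ and $b/a\ge R_0$.

The constant $R_0$ depends only on the graph and its leaders, and is fixed after Lemma 2. For instance, independent uniform weights on $[a,b]$ are wide once $b/a$ is large enough. Some such condition is needed for lower bounds, because a narrow box may miss $U$.

Our task is to find the dimension of $U$ and the tails of $d$ and $\mathcal E$. The letters $c$ and $C$ denote positive constants that depend only on the graph, the leaders, the law and $T$.

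## IV. Uncontrollable Weights and the Margin

### A. Uncontrollable Weights from Balanced Sets

**Lemma 1.** If $0\ne x\in\ker H(w,\lambda)$, then $\operatorname{supp}x$ is balanced by the signs of $x$.

*Proof.* At a boundary node $v$ of the support, the equation reads $\sum_jw_{vj}x_j=0$. The weights are positive and some term is nonzero. ∎

**Lemma 2.** If $\kappa<\infty$, then $\dim U\ge m-\kappa$.

*Proof.* Among the balanced sets with $\kappa$ boundary nodes, choose one, $S$, of least cardinality. Let $\chi:V\to\{1,0,-1\}$ be its signing, extended by zero. A *domain* is a component of the subgraph induced by the positive nodes or by the negative nodes.

Split the edges into three classes. Edges of $E_0$ have both ends outside $S$. Edges of $E_1$ lie inside a domain. Edges of $E_2$ join different values of $\chi$, and we orient them so that $c_e^\top\chi>0$.

*Step 1: a family of uncontrollable weights.* Call $f\in(0,\infty)^{E_2}$ *conservative* if
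$$g=\sum_{e\in E_2}f_ec_e$$
vanishes on $\partial S$. These $\kappa$ equations involve disjoint sets of edges. Each has positive solutions because $S$ is balanced. So the conservative vectors form a nonempty open cone in a space of dimension $|E_2|-\kappa$.

For such an $f$, the vector $g$ vanishes outside $S$, and $\chi_ig_i\ge0$ on $S$. Every domain meets an edge of $E_2$, since it is joined to a leader by a path. Hence the average of $g$ over a domain is nonzero and has the sign of that domain.

For $y\in(0,\infty)^{E_1}$, put $L_1(y)=\sum_{e\in E_1}y_ec_ec_e^\top$ and
$$x=(I-L_1(y))^{-1}g .$$
When $y$ is multiplied by a factor tending to infinity, the inverse eventually exists, and $x$ converges on each domain to the average of $g$. Outside $S$ we have $x=0$. So $\operatorname{sign}x=\chi$ when the factor is large. Whenever $\operatorname{sign}x=\chi$, define
$$w_e=y_e\ \ (e\in E_1),\qquad w_e=\frac{f_e}{c_e^\top x}\ \ (e\in E_2),$$
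and choose $w_e>0$ arbitrarily on $E_0$. Then $w\in\Omega$ and
$$L(w)x=L_1(y)x+g=x,$$
so $w\in U$.

Scaling $f$ does not change $w$, so we normalize $\sum f_e=1$. The parameters $p=(y,f,w_{E_0})$ for which $x$ is defined and has sign $\chi$ then form a nonempty open semialgebraic subset of an affine space of dimension $m-\kappa-1$. Write $w=\Phi(p)$.

*Step 2: simple eigenvalues.* For every component $K$ of $G[S]$, the restriction $x_K$ is an eigenvector of the principal submatrix $L_{KK}(w)$ for the eigenvalue $1$. Call $p$ *good* if this eigenvalue is simple for every $K$. This is an open semialgebraic condition. We show that good parameters exist.

Choose a spanning tree of each $K$ that contains a spanning tree of each domain in $K$. Temporarily set $y_e$ or $f_e$ to zero on the other edges of $G[S]$, and keep all remaining parameters positive. This does not affect the equations on $\partial S$. Each domain still meets an edge with $f_e>0$. Indeed, either a tree edge leaves the domain, or the domain is all of $K$ and has an edge to $\partial S$. So Step 1 still gives $\operatorname{sign}x=\chi$ for large $y$.

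Now $L_{KK}$ has the off-diagonal pattern of a tree, and $x_K$ has no zero entry. Such an eigenvalue is simple [20]. To see this, let $z$ be another eigenvector for it. The edge flow $w_{ij}(x_iz_j-x_jz_i)$ has zero divergence on the tree, so it vanishes, and $z$ is proportional to $x_K$. Replacing the zero parameters by small positive numbers and renormalizing gives a good $p$.

*Step 3: the dimension.* Let $p$ be good and $w=\Phi(p)$. We claim that every $z$ supported in $S$ with $L(w)z=z$ is a multiple of $x$.

On each component $K$, the vector $z$ is a multiple of $x_K$. Subtract a multiple of $x$ so that the result vanishes on one component. If the result is nonzero, its support $S'$ is a proper union of components of $G[S]$, so $\partial S'\subseteq\partial S$. By Lemma 1, $S'$ is balanced. This contradicts the choice of $S$ and proves the claim.

Consider the semialgebraic map $(\lambda,p)\mapsto\lambda\Phi(p)\in U$, for $\lambda>0$ and good $p$. Given an image point $w'$, the number $\lambda$ is one of the finitely many eigenvalues of $L(w')$. It determines $w=w'/\lambda$, and hence $y$ and $w_{E_0}$. By the claim, it determines $x$ up to scale, and hence the normalized $f$. The map therefore has finite fibers. Its domain has dimension $m-\kappa$. ∎

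If $\kappa<\infty$, fix a smooth submanifold $M\subseteq U$ of dimension $m-\kappa$ and a point $w^*\in M$, and set $R_0=2\max_ew^*_e/\min_ew^*_e$. If $b/a\ge R_0$, a positive multiple of $w^*$ lies in the interior of $Q$. If $\kappa=\infty$, set $R_0=1$.

### B. Counting Approximate Eigenvectors

In this subsection $\kappa<\infty$ and the law is bounded. Choose $0<\lambda_0<\lambda_1$ such that the spectrum of $L_{FF}(w)$ lies in $[2\lambda_0,\lambda_1-\lambda_0]$ for all $w\in Q$. Put $J=[\lambda_0,\lambda_1]$.

The next lemma is the central estimate. At each scale, an approximate eigenvector imposes some constraints on the weights and some on its own entries. Either count alone can be small, but together they amount to at least $n+\kappa$ at all but boundedly many scales.

**Lemma 3.** Let $\lambda\in J$ and $\delta=2^{-k}$ with $k\ge1$. The set
$$\Gamma=\{(x,w)\in\mathbb R^F\times Q:\ \tfrac18\le\|x\|\le\tfrac12,\ \|L(w)x-\lambda x\|\le\delta\}$$
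has Lebesgue measure at most $C\delta^{n+\kappa}k^{n+m}$.

*Proof.* For $|y|\le1$, let $\langle y\rangle$ be the least element of $\{\delta,2\delta,4\delta,\dots,1\}$ that is at least $|y|$. Partition $\Gamma$ into cells according to the values
$$h_i=\langle x_i\rangle\ \ (i\in F),\qquad g_e=\langle c_e^\top x\rangle\ \ (e\in E).$$
There are at most $(k+1)^{n+m}$ cells. It suffices to bound the measure of each nonempty cell by $C\delta^{n+\kappa}$.

Fix such a cell. Let $\mathcal D=\{\delta,2\delta,\dots,\frac12\}$, a set of $k$ scales. For $h\in\mathcal D\cup\{1\}$,
$$h=2^{-|\{t\in\mathcal D:\,t\ge h\}|},\qquad \delta/h=2^{-|\{t\in\mathcal D:\,t<h\}|}.\tag{2}$$
For $t\in\mathcal D$, the sets
$$S_t=\{i:|x_i|>t\},\qquad E_t=\{e:|c_e^\top x|>t\}$$
depend only on the cell. Let $\rho(t)$ be the number of edges in a maximal forest of $(V,E_t)$. Let $q(t)$ be the number of components of $(V,E_t)$ that meet $S_t$.

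*Step 1: constraints on the weights.* Go through the edges of $E_\delta$ in order of decreasing $g_e$, keeping each edge that creates no cycle. This gives a forest $\mathcal T$ with $|\mathcal T\cap E_t|=\rho(t)$ for all $t$.

Fix $x$ and the weights outside $\mathcal T$. If $w$ and $w'$ both give points of the cell, then
$$\Big\|\sum_{e\in\mathcal T}(w_e-w'_e)(c_e^\top x)\,c_e\Big\|\le2\delta .$$
The vectors $c_e$, $e\in\mathcal T$, are linearly independent, and $|c_e^\top x|>g_e/2$. Hence $|w_e-w_e'|\le C\delta/g_e$. By (2), for each fixed $x$ the section of the cell has measure at most
$$C\prod_{e\in\mathcal T}\frac{\delta}{g_e}=C\,2^{-\sum_{t\in\mathcal D}\rho(t)}.\tag{3}$$

*Step 2: constraints on the vector.* For $K\subseteq V$, let $h_K$ be the maximum of $\delta$ and of the values $g_e$ on the edges with exactly one end in $K$. Sum the coordinates of $L(w)x-\lambda x$ over $K$. The edges inside $K$ cancel, so
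$$\lambda\Big|\sum_{i\in K}x_i\Big|\le bm\,h_K+\sqrt N\,\delta .$$
Since $\lambda\ge\lambda_0$, we get $|\sum_{i\in K}x_i|\le Ch_K$ throughout the cell.

Consider the linear forms $x_i$ on $\mathbb R^F$, labeled by $h_i$, and the forms $\sum_{i\in K}x_i$, labeled by $h_K$. Let $r(t)$ be the rank of the forms with label at most $t$. Select a basis greedily, in order of increasing label. Exactly $r(t)$ of its members have label at most $t$, and its determinant is a nonzero integer. By (2), the projection of the cell to $\mathbb R^F$ lies in a parallelepiped of volume at most
$$C\,2^{-\sum_{t\in\mathcal D}r(t)}.\tag{4}$$

The forms with label at most $t$ include $x_i$ for $i\in F\setminus S_t$. They also include the sums over the $q(t)$ components of $(V,E_t)$ that meet $S_t$. On $S_t$, these sums have disjoint nonempty supports. Therefore
$$r(t)\ge n-|S_t|+q(t).\tag{5}$$

*Step 3: all but boundedly many scales give balanced sets.* Fix one point $(x,w)$ of the cell, and put
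$$\Lambda=\max\{2,\ (2bN+\lambda_1+1)/a\}.$$
Call $t\in\mathcal D$ *regular* if $S_t\ne\emptyset$ and $|x_j|>\Lambda t$ for all $j\in S_t$. We have $S_t\ne\emptyset$ whenever $t<1/(8\sqrt n)$. Each $j$ satisfies $t<|x_j|\le\Lambda t$ for at most $1+\log_2\Lambda$ scales. So at most $C$ scales are irregular.

Let $t$ be regular and $v\in\partial S_t$. All entries of $x$ outside $S_t$ have modulus at most $t$, and $\delta\le t$. The equation at $v$ therefore gives
$$\Big|\sum_{j\in S_t,\ j\sim v}w_{vj}x_j\Big|\le(2bN+\lambda_1+1)\,t\le a\Lambda t .$$
Every term has modulus greater than $a\Lambda t$, so both signs occur. Thus $S_t$ is balanced, and $|\partial S_t|\ge\kappa$.

An edge from $S_t$ to $\partial S_t$ has $|c_e^\top x|>(\Lambda-1)t\ge t$, so it lies in $E_t$. The $q(t)$ components that meet $S_t$ therefore cover $S_t\cup\partial S_t$. Hence
$$\rho(t)\ge|S_t|+\kappa-q(t).\tag{6}$$

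Adding (5) and (6) gives $r(t)+\rho(t)\ge n+\kappa$ at every regular scale. By (3), (4) and Fubini's theorem, the cell has measure at most $C\,2^{-(n+\kappa)(k-C)}$, which is a constant multiple of $\delta^{n+\kappa}$. ∎

The volume in Lemma 3 carries information on all the singular values. Put
$$D_\delta(w,\lambda)=\prod_{i=1}^n\max\{s_i(w,\lambda),\delta\}.$$

**Lemma 4.** For all sufficiently small $\delta=2^{-k}$ and all $\varepsilon>0$,
$$\mathbb P\big(\exists\lambda\in\mathbb R:\ s_1(w,\lambda)\le\delta,\ D_\delta(w,\lambda)\le\varepsilon\big)\le C\varepsilon\,\delta^{\kappa-1}k^{n+m}.\tag{7}$$

*Proof.* First fix $\lambda\in J$, and let $w$ satisfy $s_1\le\delta$. Use coordinates $\xi_1,\dots,\xi_n$ in an orthonormal basis of right singular vectors of $H(w,\lambda)$. The box
$$\tfrac18\le\xi_1\le\tfrac14,\qquad |\xi_i|\le\frac{\delta}{4\sqrt n\,\max\{s_i,\delta\}}\quad(i\ge2)$$
lies in the section of $\Gamma$ over $w$. Its volume is $c\,\delta^n/D_\delta$. Since the density is bounded, Lemma 3 gives
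$$\mathbb E\big[\mathbf 1_{\{s_1\le\delta\}}/D_\delta\big]\le C\delta^\kappa k^{n+m}.$$
By Markov's inequality,
$$\mathbb P(s_1\le\delta,\ D_\delta\le\varepsilon)\le C\varepsilon\,\delta^\kappa k^{n+m}.\tag{8}$$

Now suppose that the event in (7) occurs at some $\lambda$. Then $\lambda$ is within $\delta$ of the spectrum of $L_{FF}$. For small $\delta$, both $\lambda$ and the nearest multiple $\lambda'$ of $\delta$ lie in $J$. Singular values are 1-Lipschitz in $\lambda$, so
$$s_1(w,\lambda')\le2\delta,\qquad D_{2\delta}(w,\lambda')\le2^n\varepsilon .$$
Apply (8), with $2\delta$ and $2^n\varepsilon$, at each of the at most $C/\delta$ multiples of $\delta$ in $J$. ∎

### C. Main Results

**Theorem 1.** Consider the system (1) on a leader-follower connected undirected graph with positive weights. If $\kappa=\infty$, it is controllable for all weights. Otherwise the set $U$ of uncontrollable weights has dimension exactly $m-\kappa$.

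**Theorem 2.** Consider the same system with $\kappa<\infty$. For every bounded law and all sufficiently small $\varepsilon>0$,
$$\mathbb P(d\le\varepsilon)\le C\,\varepsilon^\kappa\log^{n+m}(1/\varepsilon).$$
For every wide law we also have $\mathbb P(d\le\varepsilon)\ge c\,\varepsilon^\kappa$.

*Proof of the Upper Bound in Theorem 2.* Choose a dyadic $\delta\in[\varepsilon,2\varepsilon)$. If $s_1(w,\lambda)\le\delta$, then $\lambda\in J$. The singular values are bounded on $Q\times J$, so $D_\delta\le C\delta$. Apply Lemma 4 with $C\delta$ in place of $\varepsilon$. ∎

*Proof of the Lower Bound in Theorem 2.* A scaled copy of $M$ meets the interior of $Q$. By the tubular neighborhood theorem, the $\varepsilon$-neighborhood of a small piece of this copy has volume at least $c\,\varepsilon^\kappa$. Since $H$ is affine in $w$, we have $d(w)\le C\|w-w'\|$ for every $w'\in U$. The density is bounded below, and the bound follows. ∎

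*Proof of Theorem 1.* If $\kappa=\infty$, then $U$ is empty by Lemma 1. Otherwise Lemma 2 gives $\dim U\ge m-\kappa$. Suppose that the inequality is strict. Then $U$ contains a smooth submanifold of codimension $\kappa-1$. For the uniform law on a box whose interior meets this submanifold, the preceding argument gives $\mathbb P(d\le\varepsilon)\ge c\,\varepsilon^{\kappa-1}$. This contradicts the upper bound in Theorem 2. ∎

By Proposition 1(a), Theorem 1 contains the criterion of [6] for positive weights. It also determines whether the weights can be retuned without passing through an uncontrollable network.

**Corollary 1.** Let $1\le\kappa<\infty$. The set $\Omega\setminus U$ of controllable weights is $(\kappa-2)$-connected, and its reduced cohomology with $\mathbb Z_2$ coefficients is nonzero in degree $\kappa-1$. In particular, it is path connected if and only if $\kappa\ge2$.

*Proof.* Let $\gamma$ be a smooth map from a closed ball of dimension $j<\kappa$ to $\Omega$. The set of differences $w-\gamma(p)$ with $w\in U$ is a finite union of smooth images of manifolds of dimension at most $m-\kappa+j<m$. It has measure zero. So an arbitrarily small translation of $\gamma$ misses $U$. Since $\Omega$ is convex and $\Omega\setminus U$ is open, every map of a sphere of dimension at most $\kappa-2$ into $\Omega\setminus U$ is null-homotopic there.

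For the second statement, we use the theorem of Borel and Haefliger [21]: a real analytic set of dimension $j$ has a nonzero fundamental class in degree $j$ of Borel–Moore homology with $\mathbb Z_2$ coefficients. Apply it to $U$, which is closed in $\Omega\cong\mathbb R^m$. Alexander duality gives
$$\tilde H^{\kappa-1}(\Omega\setminus U;\mathbb Z_2)\cong H^{BM}_{m-\kappa}(U;\mathbb Z_2)\ne0.\qquad∎$$

**Example 2.** Let two followers each be joined to all $l$ leaders, and to nothing else. Then $\kappa=l$. Directly, the system is uncontrollable exactly when each leader's two edges have equal weights, which is $l$ conditions.

## V. Control Energy under Single and Multiple Leaders

The energy can be much larger than $d^{-2}$, because several modes can be nearly uncontrollable at once. For a symmetric state matrix, the product of the singular values accounts for this.

**Lemma 5.** For every $w\in Q$ there is an eigenvalue $\lambda$ of $L_{FF}(w)$ such that
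$$\prod_{i=1}^ns_i(w,\lambda)\le C\,\mathcal E(w)^{-1/2}.$$

*Proof.* For uncontrollable $w$, some eigenvalue makes the product zero. So assume that $w$ is controllable, and put
$$P=(\mathcal K\mathcal K^\top)^{1/2},\qquad\sigma=\lambda_{\min}(P).$$

Each component of $y(\tau)=B^\top e^{A\tau}x$ solves the scalar differential equation given by the characteristic polynomial of $A$. Its coefficients range over a compact set. By compactness,
$$\int_0^T\|y\|^2\,d\tau\ge c\sum_{r<n}\|y^{(r)}(0)\|^2=c\,\|\mathcal K^\top x\|^2 .$$
Hence $\sigma^2\le C/\mathcal E$.

The sum of $\|P^{-1}\varphi\|^2$ over an orthonormal eigenbasis of $A$ is $\operatorname{tr}P^{-2}\ge\sigma^{-2}$. So some unit eigenvector $\varphi$ satisfies $\|P^{-1}\varphi\|^2\ge1/(n\sigma^2)$. Let $A\varphi=-\lambda\varphi$, and set
$$X=A+\lambda I,\qquad Y=P^{-1}XP .$$

The matrix $Y$ is bounded uniformly on $Q$. Indeed, the Cayley–Hamilton theorem gives $X\mathcal K=\mathcal KZ$ with $\|Z\|\le C$. The matrix $O=P^{-1}\mathcal K$ has orthonormal rows, and $P=\mathcal KO^\top$. Hence $Y=OZO^\top$.

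Now use $BB^\top\preceq P^2$ and the identity $\det(I+RR^\top)=\det(I+R^\top R)$ with $R=P^{-1}X$. We obtain
$$\prod_i s_i^2=\det(XX^\top+BB^\top)\le\det(XX^\top+P^2)=\det(P^2+Y^\top Y).$$
The vector $z=P^{-1}\varphi$ satisfies $Pz=\varphi$ and $Yz=0$. So the least eigenvalue of $P^2+Y^\top Y$ is at most $\|z\|^{-2}\le n\sigma^2$. Its other eigenvalues are bounded. The determinant is thus at most $C\sigma^2\le C/\mathcal E$. ∎

For $\kappa<\infty$, let
$$\mu=\max\{\dim\ker H(w,\lambda):\ w\in\Omega,\ \lambda\in\mathbb R\}$$
be the largest possible multiplicity of an uncontrollable mode. Then $1\le\mu\le n$.

**Theorem 3.** Consider the system (1) on a leader-follower connected undirected graph with $\kappa<\infty$, and put
$$\theta=1+\frac{\kappa-1}{\mu}.$$
For every bounded law and all sufficiently large $t$,
$$\mathbb P(\mathcal E\ge t)\le C\,t^{-\theta/2}\log^{n+m+1}t .$$
For every wide law we also have $\mathbb P(\mathcal E\ge t)\ge c\,t^{-\kappa/2}$. The two exponents agree when $\kappa=1$ or $\mu=1$.

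*Proof of the Upper Bound.* If $\mathcal E\ge t$, Lemma 5 gives $\lambda\in J$ with
$$\prod_is_i(w,\lambda)\le\varepsilon:=Ct^{-1/2}.$$
By Theorem 2, the event $d\le\varepsilon$ has probability at most $C\varepsilon^\kappa\log^{n+m}(1/\varepsilon)$. This is within the claimed bound, since $\theta\le\kappa$. We may therefore assume that $s_1=s_1(w,\lambda)>\varepsilon$.

If $\mu<n$, then $s_{\mu+1}$ is continuous and positive on the compact set $Q\times J$, so it is bounded below. In every case $\prod_is_i\ge c\,s_1^\mu$, and hence $s_1\le C\varepsilon^{1/\mu}$.

Let $\delta$ be the dyadic number with $\delta/2<s_1\le\delta$. Then
$$\varepsilon<\delta\le C\varepsilon^{1/\mu},\qquad D_\delta(w,\lambda)\le2^n\varepsilon .$$
There are $O(\log(1/\varepsilon))$ possible values of $\delta$. By Lemma 4, each contributes probability at most
$$C\varepsilon\,\delta^{\kappa-1}\log^{n+m}(1/\varepsilon)\le C\varepsilon^\theta\log^{n+m}(1/\varepsilon).$$
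Summing over $\delta$ proves the bound. ∎

*Proof of the Lower Bound.* Let $w'\in U\cap Q$, and let $x$ be a unit vector in $\ker H(w',\lambda)$ for some $\lambda$. Then $B^\top e^{A\tau}x$ vanishes identically at $w'$. This function is Lipschitz in $w\in Q$, uniformly for $\tau\in[0,T]$. Hence
$$1/\mathcal E(w)\le x^\top W(w)x\le C\|w-w'\|^2 .$$
Now use the neighborhood from the proof of Theorem 2, with radius $c\,t^{-1/2}$. ∎

**Corollary 2.** Let the graph be undirected and leader-follower connected, and let the law be wide.

(a) $\mathbb E\sqrt{\mathcal E}<\infty$ if and only if $\kappa\ge2$.

(b) If $\mathbb E\,\mathcal E<\infty$, then $\kappa\ge3$. Thus, with at most two leaders, the expected energy is infinite unless the network is controllable for all positive weights.

(c) If $\kappa<\infty$ and $\kappa\ge\mu+2$, then $\mathbb E\,\mathcal E<\infty$.

(d) With a single leader, either the graph is a path with the leader at one end and $\mathcal E$ is bounded, or $\mathbb P(\mathcal E\ge t)=t^{-1/2+o(1)}$.

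*Proof.* If $\kappa=\infty$, then $\mathcal E$ is continuous, and so bounded, on $Q$. Otherwise Theorem 3 shows that $\mathbb E\,\mathcal E^p$ is finite for $0<p<\theta/2$ and infinite for $p\ge\kappa/2$. We have $\theta>1$ when $\kappa\ge2$, and $\theta>2$ when $\kappa\ge\mu+2$. The statements now follow from Proposition 1(b) and (d). ∎

**Example 3.** On the cycle of Example 1, an eigenvector that vanishes at a leader is determined by its value at one neighbor of that leader. So $\mu=1$, and for a wide law $\mathbb P(\mathcal E\ge t)=t^{-l/2+o(1)}$. The network is structurally controllable for every $l\ge1$. Its expected input norm is finite exactly when $l\ge2$, and its expected energy is finite exactly when $l\ge3$.

**Remark 1.** The tail $t^{-1/2}$ in Corollary 2(d) corresponds to the density exponent $3/2$ observed in [10]. The ensembles in [10] are directed and have random topology, so Corollary 2 does not prove that empirical law. It does establish the same exponent for every connected undirected single-leader topology other than a path led from one end, under a wide law.

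## VI. Conclusion

For undirected consensus networks with positive weights, structural and strong structural controllability are the two ends of an integer scale. The order $\kappa$ is the least boundary size of a balanced set. It equals the codimension of the uncontrollable weights and, for wide laws, the tail exponent of the distance to uncontrollability. It also decides whether the controllable weights are connected and whether the expected norm of the steering input is finite. When finite, it never exceeds the number of leaders, so it quantifies a benefit of multiple leaders that leader-follower connectivity cannot detect.

When $\kappa\ge2$ and $\mu\ge2$, we have shown only that the tail exponent of the energy lies between $\theta/2$ and $\kappa/2$. It remains open whether it always equals $\kappa/2$, and hence whether $\kappa\ge3$ always gives finite expected energy. Directed topologies and weights that may approach zero are also left for future work.
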